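\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Cost of Forgetting in a Divisive Normalization Circuit
with Self-Excitation:\\ A Sharp Bound and the Optimality of Rhythmic Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A working memory is useful only if its content can be replaced.
The recurrent divisive normalization circuit of Su et al.\ holds a
normalized pattern until new input overwrites it.
Here we ask how much input this takes and how it should be timed.
For nonnegative inputs, self-excitation $\beta$ above the semi-saturation
constant $\eta$, and any ratio of time constants, we prove two results.
(1) \emph{A sharp cost of forgetting}: starting on the attractor, reducing the
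weight of the old memory to $e^{-\Lambda}$ takes more than
$\tau_R\beta(\beta-\eta)\Lambda$ units of integrated input.
(2) \emph{Optimality of rhythm}: if input has a fixed positive price, low
enough for writing to pay, the best long-run return over all inputs is attained
by a periodic train with one pulse per period, delivered at the minimum of
inhibition. Every steady input is strictly worse.
Under an amplitude cap above the best steady input, a square wave is optimal
among periodic responses.
We also characterize the optimal period in the limits of slow and fast
forgetting. For the published parameters the limiting formulas give,
numerically, about $4.5\tau_R$ and $4.7\tau_R$, and in the fast limit pulses
need about half as much input as steady drive.
\end{abstract}

\section{Introduction}

Flexible behavior places two demands on a memory circuit:
(i) \emph{retention}, so that a pattern outlasts its stimulus, and
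(ii) \emph{replacement}, so that an outdated pattern gives way to a new one.
Su et al.\ \cite{su} meet both by adding self-excitation to divisive
normalization \cite{carandini}. Their recurrent divisive normalization (RDN)
circuit keeps the proportions of its last input on a continuous attractor, and
a new input destroys those proportions.

The analysis of such circuits has concentrated on stability \cite{su,rawat}
and on the manifolds that emerge in training \cite{gu}.
Limits on updating have been studied in other models.
Zhong et al.\ \cite{zhong} bound the speed at which input can move a state
along a continuous attractor. In the tradition of Landauer \cite{landauer},
Rooke et al.\ \cite{rooke} compute the work needed to drive an associative
memory, and leave the nonconvex problem of the best protocol open.

In control theory, the advantage of periodic over constant forcing is called
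the gain of entrainment \cite{katz}. A classical second-order test detects it
locally \cite{bittanti}, but explicit maximizers are known only in simple
settings such as scalar systems \cite{massas}.
For planar systems, Artstein and Bright \cite{artstein} give general conditions
under which a long-run optimum is periodic, possibly with relaxed controls,
and Bright \cite{bright} treats averaged constraints.
These existence theorems do not identify the waveform or exclude a steady optimum.

In the RDN circuit timing matters, because each input recruits inhibition that
divides later inputs and also depresses the trace they compete with.
This raises a question: what is the cheapest way to overwrite the memory?

In this paper we find the exact minimal cost per unit of forgetting, and we
show that periodic pulse trains solve the long-run problem.
Both results come from a rearrangement that replaces an arbitrary response by
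cycles with a single pulse each. It uses no linearization or separation of
time scales. We then apply the results to the rhythm of updating and to rule
switching.

\section{A model of overwriting}

The RDN circuit \cite{su} has $N$ excitatory units and one inhibitory pool:
\begin{equation*}
 \tau_R\dot R_i=-R_i+\frac{\beta R_i+I_i(t)}{\eta+G},\qquad
 \tau_G\dot G=-G+\sum_i w_iR_i .
\end{equation*}
Throughout, $w_i>0$, $I_i\ge0$ and $\beta>\eta>0$, which is the memory regime.
We measure time in units of $\tau_R$ and put
\begin{gather*}
 \kappa=\tau_G/\tau_R>0,\qquad g=\beta-\eta,\qquad
 S=\sum_iw_iR_i,\qquad T=\sum_iw_iI_i,\\
 x=G-g,\qquad u=\eta+G=\beta+x,\qquad v=\dot G .
\end{gather*}
The totals obey a planar system, in which the quadrant $S,G>0$ is forward
invariant:
\begin{equation}
 \dot S=\frac{T-Sx}{u},\qquad \kappa\dot G=S-G. \label{eq:plane}
\end{equation}
The whole memory attractor corresponds to the \emph{rest state} $S=G=g$.

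An input is a nonnegative locally integrable function plus a locally finite set
of instantaneous pulses. A pulse of mass $m>0$ raises $S$ by $m/u$ and leaves
$G$ unchanged. The \emph{cost} and the \emph{forgetting} up to time $t$ are
\begin{equation*}
 B(t)=\int_0^tT\,\dd t'\quad\text{(pulses included)},\qquad
 \Lambda(t)=\log\frac{S(t)}{S(0)}+\int_0^t\frac xu\,\dd t' .
\end{equation*}
To see the meaning of $\Lambda$, let $\rho_i=w_iR_i/S$ be the stored pattern.
Given $G$, the equation for $R_i$ is linear, and its initial value is
multiplied by $\exp(-\int x/u)$. Hence, from rest,
\begin{equation}
 \rho(t)=e^{-\Lambda(t)}\rho(0)+\bigl(1-e^{-\Lambda(t)}\bigr)\pi(t),
 \label{eq:write}
\end{equation}
where the probability vector $\pi(t)$ depends on the input and not on
$\rho(0)$. For an input of fixed direction, $\pi_i=w_iI_i/T$.
Between pulses $\dot\Lambda=T/(uS)$, so the momentary cost of a unit of
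forgetting is $uS$.

\section{Model analysis}

\subsection{Steady inputs and a cost identity}

A steady state has $T=Gx$ and forgets at the rate $r=x/u<1$. Its cost per unit
time is therefore
\begin{equation*}
 P_0(r)=\frac{\beta r}{1-r}\Bigl(g+\frac{\beta r}{1-r}\Bigr).
\end{equation*}
For a general input, Eq.~\eqref{eq:plane} gives
$T=\frac{\dd}{\dd t}\bigl(uS-\frac12G^2+\frac\kappa2x^2\bigr)+Gx-\kappa v^2$.
Call a response \emph{closed} if it is one period of a positive periodic
solution, or the solution on $[0,\infty)$ produced from rest by an input of
bounded support. The latter returns to rest (Lemma~\ref{relax}, see Appendix).
On a closed response the boundary terms cancel:
\begin{equation}
 \Lambda=\int\frac xu\,\dd t,\qquad B=\int(Gx-\kappa v^2)\,\dd t .
 \label{eq:closed}
\end{equation}
If input has price $\lambda>0$, the \emph{return} is thus
\begin{equation}
 \Lambda-\lambda B=\int\bigl(\ell(G)+\lambda\kappa v^2\bigr)\dd t,
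 \qquad \ell(y)=\frac{y-g}{\eta+y}-\lambda y(y-g). \label{eq:return}
\end{equation}
The function $\ell$ is strictly concave. Let $\lambda_0=1/(g\beta)$.
At $\lambda=\lambda_0$ its maximum is $\ell(g)=0$.
For $\lambda<\lambda_0$ its maximum $c_0(\lambda)>0$ is attained at some
$G_\lambda>g$. This is the best rate of return of a steady state, and it uses
the input $T_\lambda=G_\lambda(G_\lambda-g)$.

\subsection{Overwriting without a deadline}

At rest a unit of forgetting costs $uS=g\beta$. After a pulse, the activity can
undershoot and make $uS$ much smaller, which suggests using one pulse to
prepare the circuit for the next. The preparation always costs more than it
saves. In the original time units, every nonzero input applied from rest
satisfies
\begin{equation}
 \int\sum_iw_iI_i\,\dd t\;>\;\tau_R\,\beta(\beta-\eta)\,\Lambda ,
 \label{eq:bound}
\end{equation}
and the constant is sharp (Theorem~\ref{cost}, see Appendix).
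It does not depend on $\tau_G$, however strongly the circuit rings.

\subsection{Overwriting at a positive rate}

The term $\lambda\kappa v^2$ in Eq.~\eqref{eq:return} rewards fast motion of the
inhibition. Below a given peak, $G$ moves fastest when it receives no input,
both on the way up and on the way down. All input should therefore arrive at
the trough.

Accordingly, consider periodic solutions on which $G$ rises strictly from its
minimum $a$ to its maximum $b$ and falls strictly back.
Such a solution is a \emph{pulse cycle} if its only input is one pulse per
period, at the minimum. It is an \emph{$M$-cycle} if its input equals $M$ on one
closed interval containing the time of the minimum and vanishes for the rest of
the period.

For $0<\lambda<\lambda_0$, a pulse cycle maximizes the long-run return among all
inputs from rest, and it is strictly better than every steady state.
Under a cap $T\le M$ with $M>T_\lambda$, an $M$-cycle is optimal among periodic
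solutions. If the rate $r\in(0,1)$ is prescribed instead of the price, the least
mean cost $P(r)$ is the lower convex envelope of the pulse cycles and silence,
and $P(r)<P_0(r)$ (Theorem~\ref{optimal}, see Appendix).
A pulse cycle is determined by $a$ and $b$, so the search over all waveforms
reduces to two numbers.

\section{Application}

\subsection{The rhythm of updating}

The optimal period $L$ has an explicit description at both ends of the range of
prices (Theorem~\ref{period}, see Appendix).
For fast forgetting ($\lambda\to0$) and $\kappa=1$, its limit points minimize
\begin{equation}
 \Psi(L)=e^{-L}\Bigl(\frac1L\int_0^L\frac{e^t\,\dd t}{t+L/(e^L-1)}\Bigr)^2,
 \label{eq:psi}
\end{equation}
whatever $\beta$ and $\eta$ are, and $P(r)/P_0(r)\to\min\Psi$ as $r\to1$.
For slow forgetting ($\lambda\uparrow\lambda_0$) and the parameters
$\beta=2$, $\eta=\kappa=1$ of \cite{su}, its limit points minimize
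\begin{equation}
 \Phi(L)=\frac{\theta(\sinh\theta+2\sin\theta)}{2(\cosh\theta-\cos\theta)},
 \qquad\theta=\frac L2 . \label{eq:phi}
\end{equation}
Numerical evaluation places these minima near $L=4.7$ and $L=4.5$ respectively,
with $\min\Psi\approx0.48$. With the published $\tau_R=50$\,ms, both periods
correspond to rhythms between 4 and 5\,Hz.

\subsection{Rule switching}

In the card sorting task of \cite{su}, with the same parameters, an error sends
input $1/2$ to each of the two unchosen rules for a time $\tau_R$.
With $w_i=1$ each error signal has $B=1$.
Suppose the circuit is at rest and fully committed, $\rho=(1,0,0)$.
By Eq.~\eqref{eq:write}, its choice changes only when $e^{-\Lambda}\le1/3$.
By Eq.~\eqref{eq:bound} this requires $B>2\log3>2$.
At least three error signals are then needed, however they are shaped or spaced.
A faster switch from this state requires a larger feedback budget or different
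circuit parameters.

\section{Discussion and conclusion}

Forgetting in the RDN circuit has a sharp minimal cost, approached by weak and
widely spaced inputs. The bound has the form of Landauer's \cite{landauer},
with synaptic input in place of heat.
At any positive rate steady drive is wasteful, and pulses at the trough of
inhibition attain the optimum. This gives a normative counterpart to the
proposal that inputs are most effective when they arrive in a phase of weak
inhibition \cite{fries}, in a circuit that has no oscillation of its own.

Two features of the circuit produce the effect: inhibition lags behind
excitation, and it divides the input. If $G\equiv S$, or if the input is added
after the division, the return on a periodic solution is the integral of a
function of $G$ alone, and the reward for fast motion disappears.

Several limitations remain. Cost is measured by integrated input, and other
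costs may favor other waveforms. We have not shown that the optimal cycle is
unique, or that it attracts nearby states when pulses follow a fixed clock.
The quoted frequencies concern the two limits only.

\appendix
\section{Technical appendices}

A solution without input is called \emph{free}, $\av{\cdot}$ denotes the average
over a period, and $C$ is a positive constant that may change from line to line.

\subsection{Relaxation to rest}

Put $h(s)=s-1-\log s$ and
\begin{equation*}
 Q(x)=\int_0^x\frac{s\,\dd s}{\beta+s},\qquad
 \tilde Q(x)=\int_0^x\frac{gs\,\dd s}{(\beta+s)(g+s)} .
\end{equation*}

\begin{lemma}\label{relax}
(a) There are a function $U$, bounded above and below by positive multiples of
$1+S+G$, and a constant $\gamma>0$ such that
$\dd U\le\dd B/\eta+(C-\gamma U)\,\dd t$.

(b) Along free solutions, $E=gh(S/g)+\kappa Q(x)$ and
$\tilde E=gh(S/g)+\kappa\tilde Q(x)$ satisfy
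\begin{equation*}
 \dot E=-\frac{x^2}u,\qquad \dot{\tilde E}=-\frac{Sx^2}{Gu},
\end{equation*}
and every positive free solution converges exponentially to rest.

(c) A constant input admits no nonconstant positive periodic solution.
\end{lemma}

\begin{proof}
(a) Take $U=S+\kappa Q(x)-\kappa G/2+C$ with $C$ large.
Since $Gx/u\ge G-\beta$, we have $\dot U\le T/\eta+\beta-(S+G)/2$.
A pulse of mass $m$ adds at most $m/\eta$.
(b) Differentiate. The function $E$ is proper on $\{S>0,G\ge0\}$, so LaSalle's
principle gives convergence. The Jacobian at rest has trace $-1/\kappa$ and
determinant $g/(\beta\kappa)$.
(c) The vector field divided by $S$ has divergence
$-T/(uS^2)-1/(\kappa S)<0$, so Dulac's criterion applies.
\end{proof}

\subsection{Rearrangement into cycles}

The next lemma counts level crossings, as in Banach's indicatrix and rainflow
counting \cite{rychlik}, and then sorts them by speed.
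For a closed response $\Gamma$ write
\begin{equation*}
 J_c(\Gamma)=\int\bigl(\ell(G)-c+\lambda\kappa v^2\bigr)\dd t .
\end{equation*}
A single pulse from rest, after which $G$ rises and then returns monotonically
to $g$, is called a \emph{degenerate} pulse cycle.

\begin{lemma}\label{rearrange}
Let $\lambda>0$ and $c\ge\max_{y\ge0}\ell(y)$. For every closed response
$\Gamma$ with $G$ nonconstant, there is a nonempty, at most countable family of
pulse cycles $\Gamma_k$, possibly degenerate, with
\begin{equation*}
 J_c(\Gamma)\le\sum_kJ_c(\Gamma_k).
\end{equation*}
If $\Gamma$ is periodic, none is degenerate. If $\Gamma$ is periodic and
$0\le T\le M$, the same holds with $M$-cycles.
\end{lemma}

\begin{proof}
\emph{Runs.} Equation~\eqref{eq:plane} can be written as
\begin{gather*}
 \dot v=-p(G)v+q(G)\bigl(T-f(G)\bigr),\\
 p(y)=\frac1\kappa+\frac{y-g}{\eta+y},\qquad
 q(y)=\frac1{\kappa(\eta+y)},\qquad f(y)=y(y-g).
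\end{gather*}
A \emph{run} of sign $\pm$ is a maximal open time interval on which both
one-sided limits of $\pm v$ are positive. Outside the runs, $v=0$ almost
everywhere. On a run the speed $s=|v|$ is a function of the level $y=G$, and
\begin{equation}
 \frac{\dd s}{\dd y}=\mp p(y)+\frac{q(y)\,(T-f(y))}{s}. \label{eq:speed}
\end{equation}
For either sign, pulses make $s$ jump upward as $y$ increases.
Since $v$ never jumps downward in time, $s\to0$ at the top of every run.
While $G\le g$, the quantity $v\exp\int p(G)\,\dd t$ is nondecreasing.
Hence the top of a run exceeds $g$, except for a final rising run that tends to
rest as $t\to\infty$.

\emph{Speed limits.} For $b>g$, let $F^b_\pm(y)$ be the speeds on the rising and
falling branches of the free orbit through $(G,v)=(b,0)$.
Continue each toward lower positive levels until it vanishes, and set it to zero
from there on. It can vanish below $b$ only at a level $y_1\le g$, because
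$v\exp\int p$ decreases on a free orbit while $G>g$.
For the rising branch $y_1<g$, because $E$ prevents a backward orbit from
tending to rest. We claim that
\begin{equation}
 s\le F^b_\pm\quad\text{on every run of sign $\pm$ with top }b'\le b .
 \label{eq:top}
\end{equation}
Suppose $s(y_0)>F^b_\pm(y_0)$. We may assume $F^b_\pm(y_0)>0$: otherwise
$y_0\le y_1<b'$, and a level just above $y_1$ can be used instead.
By continuous dependence, $s(y_0)>F^{b''}_\pm(y_0)>0$ for some $b''>b$.
Since $T\ge0$, comparison in Eq.~\eqref{eq:speed} gives $s\ge F^{b''}_\pm$ on
$[y_0,b')$. This contradicts $s\to0$ at $b'$ and proves the claim.

If $\Gamma$ is periodic and $T\le M$, define $G_M>g$ by $f(G_M)=M$.
For $0<a<G_M$, let $H^a_\pm$ be the speeds on the branches of the orbit through
$(a,0)$ with input $M$, continued toward higher levels in the same way.
Now $v$ is continuous, so $s\to0$ at the bottom of every run too.
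Every bottom is below $G_M$, and $H^a_\pm$ can vanish above $a$ only at a level
$\ge G_M$. The same comparison, made toward lower levels, gives
\begin{equation}
 s\le H^a_\pm\quad\text{on every run of sign $\pm$ with bottom }\ge a .
 \label{eq:bottom}
\end{equation}

\emph{Sorting.} Let $n_\pm(y)$ count the runs of sign $\pm$ whose open range
contains $y$. These functions are integrable because $G$ has finite variation.
They agree almost everywhere because $\int\psi(G)v\,\dd t=0$ for all continuous
$\psi$. For $j\ge1$, let $\Omega_j$ be the union of the open intervals on which
$n_+\ge j$ almost everywhere. It contains both open sets $\{n_\pm\ge j\}$ and
differs from each by a null set.

For almost every $y\in\Omega_j$, let $s^j_\pm(y)$ be the $j$th largest speed at
level $y$ among runs of sign $\pm$. Let $(a,b)$ be the component of $\Omega_j$
containing $y$; note that $a\ge\inf G>0$.
The ranges of the $j$ fastest runs of either sign intersect in a subinterval of
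$(a,b)$. So one of these runs has top $\le b$, and one has bottom $\ge a$.
The falling runs show that $b>g$, and in the capped case $a<G_M$.
By Eqs.~\eqref{eq:top} and \eqref{eq:bottom}, $s^j_\pm\le\sigma_\pm$ almost
everywhere on $(a,b)$, where
\begin{equation*}
 \sigma_\pm=F^b_\pm,\qquad\text{or, in the capped case,}\qquad
 \sigma_\pm=\min(F^b_\pm,H^a_\pm).
\end{equation*}
In particular $\sigma_\pm>0$ throughout $(a,b)$.

\emph{The cycles.} Rise from $a$ to $b$ with speed $\sigma_+$ and fall back with
speed $\sigma_-$. Without a cap this is a free arc, which one pulse at level $a$
closes into a pulse cycle. With a cap, Eq.~\eqref{eq:speed} shows that
$H^a_\pm-F^b_\pm$ has positive derivative at each of its zeros in $(a,b)$.
Each branch therefore uses input $M$ below one switching level and input $0$
above it. The speed vanishes at both ends, so we obtain an $M$-cycle.
In both cases $S\ge G>0$ on the rising branch, and $S$ stays positive afterwards.
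If $\Gamma$ is periodic, the duration $\int(1/\sigma_++1/\sigma_-)\,\dd y$ is at
most the period of $\Gamma$. Otherwise it can be infinite only if the falling
branch tends to rest, which is the degenerate case.

Finally, $\varphi(y,s)=(\ell(y)-c)/s+\lambda\kappa s$ increases with $s$, and
the time outside the runs contributes at most zero. Thus
\begin{equation*}
 J_c(\Gamma)\le\sum_j\sum_\pm\int_{\Omega_j}\varphi(y,s^j_\pm)\,\dd y
 \le\sum_j\sum_{(a,b)}\sum_\pm\int_a^b\varphi(y,\sigma_\pm)\,\dd y ,
\end{equation*}
where $(a,b)$ ranges over the components of $\Omega_j$.
The right side is $\sum_kJ_c(\Gamma_k)$. Its positive part is summable because
the $\sigma_\pm$ are uniformly bounded and $\sum_j|\Omega_j|<\infty$.
\end{proof}

\subsection{The minimal cost of forgetting}

\begin{lemma}\label{cycle}
Every pulse cycle, degenerate or not, satisfies $B>g\beta\Lambda$.
\end{lemma}

\begin{proof}
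Let the pulse raise $S$ from $S_-$ to $S_+$, so that $S_-\le a\le S_+$.
Put $\dd\nu=\dd t/u$. Integrating $\log S$ and $E$ along the free arc gives
\begin{equation}
 \Lambda=\log\frac{S_+}{S_-}=\int x\,\dd\nu,\qquad
 \frac B{\eta+a}=S_+-S_-=\int Gx\,\dd\nu . \label{eq:arc}
\end{equation}
Therefore
\begin{equation}
 B-g\beta\Lambda=(\eta+a)\int x^2\,\dd\nu+g(a-g)\Lambda, \label{eq:excess}
\end{equation}
which is positive if $a\ge g$. Otherwise put $d=g-a\in(0,g)$ and
$z=gd/(\beta-d)$. We must show that $\int x(x-z)\,\dd\nu>0$.

First,
\begin{equation}
 \tilde Q(z)\le Q(z)\le\tilde Q(-d). \label{eq:mirror}
\end{equation}
The left inequality is immediate. Both sides of the right one vanish at $d=0$,
and their derivatives in $d$ are
\begin{equation*}
 \frac{g^2\beta d}{(\beta^2-\eta d)(\beta-d)^2}
 \qquad\text{and}\qquad\frac{gd}{(\beta-d)(g-d)} .
\end{equation*}
These are in the required order because $\beta^2-\eta d\ge g^2$ and
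$\beta-d\ge\beta(g-d)/g$. Write
\begin{equation*}
 \Delta=\tilde Q(-d)-Q(-d)=\int_0^d\frac{y^2\,\dd y}{(\beta-y)(g-y)}>0 .
\end{equation*}

\emph{Falling branch.} Here $S$ decreases from $b$ while $x>0$, and then
increases to $S_-$. So $S=S_-$ also at an earlier time $t_1$ with $x(t_1)>0$.
Since $\tilde E$ decreases, $\tilde Q(x(t_1))>\tilde Q(-d)$, and
Eq.~\eqref{eq:mirror} gives $x(t_1)>z$. Thus $b-g>z$, and the integrand
$x(x-z)$ is positive between the peak and $t_1$.
From $t_1$ to the end $\int x\,\dd\nu=0$, because $S$ returns to the same value.
The falling branch therefore contributes at least the integral of $x^2\,\dd\nu$
over its part with $x<0$. There
$\dd\nu=\kappa|\dd x|/(u(G-S))\ge\kappa|\dd x|/(uG)$, so the contribution is at
least $\kappa\Delta$.

\emph{Rising branch.} Regard $k=S-G$ as a function of $x$, and let $k_0=k(0)$.
Since $S$ is largest at $x=0$, we have $k_0\ge b-g>z$ and
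\begin{equation*}
 k(x)\le k_0-x\le k_0(1-x/z)\qquad(-d\le x\le0).
\end{equation*}
For $x>0$, the slope $\dd S/\dd x=-\kappa(x/u)/(1-G/S)$ is decreasing, because
$x/u$ and $G/S$ increase. So $k$ is concave on $[0,b-g]$ and vanishes at the
right end. This gives
\begin{equation*}
 k(x)\ge k_0(1-x/z)\qquad(0\le x\le z).
\end{equation*}
Dropping the positive part $x>z$ and using Eq.~\eqref{eq:mirror}, the rising
branch contributes at least
\begin{equation*}
 \kappa\int_{-d}^z\frac{x(x-z)}{u\,k(x)}\,\dd x
 \ge\frac{\kappa z}{k_0}\bigl(Q(-d)-Q(z)\bigr)
 \ge-\frac{z}{k_0}\kappa\Delta>-\kappa\Delta .
\end{equation*}
The two contributions have a positive sum.
\end{proof}

\begin{theorem}\label{cost}
Let $\beta>\eta>0$ and $\kappa>0$. Every input applied from rest satisfies
$B(t)>g\beta\Lambda(t)$ whenever $B(t)>0$. For each $\Lambda>0$, the infimum of
the costs of inputs that achieve forgetting $\Lambda$ is $g\beta\Lambda$.
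\end{theorem}

\begin{proof}
Switch the input off after time $t$. This gives a closed response with the same
$B$ and $\Lambda$. Take $\lambda=\lambda_0$ and $c=0$ in Lemma~\ref{rearrange}.
By Lemma~\ref{cycle}, $\Lambda-\lambda_0B\le\sum_kJ_0(\Gamma_k)<0$.
For sharpness, give $n$ pulses, each multiplying $S$ by $e^{\Lambda/n}$.
As the pauses between them grow, their total cost tends to
$ng\beta(e^{\Lambda/n}-1)$. Now let $n\to\infty$.
\end{proof}

\subsection{Optimality of pulse trains and square waves}

Let $c(\lambda)$ be the supremum of $(\Lambda-\lambda B)/L$ over pulse cycles,
where $L$ is the period. For $0<r<1$, let $P(r)$ be the infimum of
$\limsup B(t)/t$ over inputs from rest with $\liminf\Lambda(t)/t\ge r$.

\begin{theorem}\label{optimal}
Let $\beta>\eta>0$, $\kappa>0$ and $0<\lambda<\lambda_0$.
\begin{enumerate}
\item[(a)] We have $c(\lambda)>c_0(\lambda)$, and $c(\lambda)$ is attained by a
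pulse cycle that can be entered from rest with one pulse. Every positive
periodic solution, and every response from rest, satisfies
\begin{equation*}
 \limsup_{t\to\infty}\frac{\Lambda(t)-\lambda B(t)}t\le c(\lambda).
\end{equation*}
\item[(b)] If $M>T_\lambda$, an $M$-cycle maximizes the rate of return among
positive periodic solutions with $0\le T\le M$, and this rate exceeds
$c_0(\lambda)$.
\item[(c)] On $(0,1)$, the function $P$ is the lower convex envelope of the
origin and the points $(\Lambda/L,B/L)$ of pulse cycles, and $P<P_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: steady input is not optimal.} We use the second-order test of
\cite{bittanti}. Prescribe $G=G_\lambda+\varepsilon\cos\omega t$ and solve
Eq.~\eqref{eq:plane} for $S$ and $T$. For fixed $\omega$ we get
$T=T_\lambda+O(\varepsilon)$, and the rate of return is
\begin{equation*}
 c_0+\varepsilon^2\bigl(\tfrac14\ell''(G_\lambda)
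 +\tfrac12\lambda\kappa\omega^2\bigr)+o(\varepsilon^2).
\end{equation*}
This exceeds $c_0$ if $\omega$ is large and then $\varepsilon$ is small.
Lemma~\ref{rearrange} with $c=c_0$ gives a pulse cycle with rate above $c_0$.
If $M>T_\lambda$, it also gives such an $M$-cycle.

\emph{Step 2: existence.} Consider pulse cycles with $\Lambda>\lambda B$.
If $a\ge g$, Eq.~\eqref{eq:arc} gives $B\ge a(\eta+a)\Lambda$, so $a$ is bounded.
Also $S_+\le a+B/\eta$, and hence $b\le C(1+B)$ by Lemma~\ref{relax}(a).
If $S_-<g$, compare $\tilde E$ at the end of the falling branch with its value
where $S=g$:
\begin{equation*}
 gh(S_-/g)\le\kappa\tilde Q(b-g)\le\kappa g\log(b/g).
\end{equation*}
Thus $\lambda B<\Lambda=\log(S_+/S_-)\le C\log(2+B)$.
So $B$, $S_+$ and $b$ are bounded, and $S_-$ is bounded away from zero.
The starting points $(S_+,a)$ therefore lie in a compact subset of the open
quadrant.

If the rate is at least $c_0+\alpha$ with $\alpha>0$, then
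$\alpha\le\lambda\kappa\av{v^2}$ by Eq.~\eqref{eq:return}.
We have $\int v^2\,\dd t\le2(b-a)\max|v|\le C$, which bounds $L$ above.
We also have $|v|\le CL$, because $v$ vanishes at the peak, and this bounds $L$
below. Along a subsequence of a maximizing sequence, $(S_+,a,L)$ converges.
The limit is a free arc on which $G$ is weakly unimodal with equal end values,
and its rate is $c(\lambda)>c_0$. It is nonconstant and analytic, so it is a
pulse cycle. Its rising branch, continued backward if $a>g$, passes level $g$
with $S>g$. One pulse from rest reaches that point.

For (b), Lemma~\ref{relax}(a) confines all periodic solutions with $T\le M$ to a
bounded set, where $\dot v$ is bounded. The same estimates on $L$ apply.
Along a maximizing subsequence of $M$-cycles, the initial states, switching
times and periods converge. The limit has rate above $c_0$, so it is
nonconstant, and it is positive because $S>0$ is forward invariant.
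By Lemma~\ref{relax}(c), both phases have positive length and neither is spent
at a steady state. It is therefore an $M$-cycle.
Lemma~\ref{rearrange}, with $c$ equal to its rate, proves (b).
With $c=c(\lambda)$ the lemma proves the bound in (a) for periodic solutions.

\emph{Step 3: arbitrary inputs.} A nonzero input from rest produces a time $t_0$
with $G(t_0)>g$ and $v(t_0)>0$, since $v\exp\int p$ is nondecreasing while
$G\le g$. Given $t>t_0$, we close the response on $[t_0,t]$ into a periodic one.
Switch the input off. By Lemma~\ref{relax}(a), the state enters a fixed bounded
set $K$ within time $C\log(2+B(t))$.

On the rising free branch with peak $b$, we have $S\ge b$ at levels $\ge g$.
Below $g$ we have $|\dd S/\dd G|\le2\kappa g/\eta$ as long as $S\ge2g$.
So for a fixed large $b>G(t_0)$, one pulse takes any point of $K$ to this
branch. Follow it through the peak and down to level $G(t_0)$, and restore
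$S(t_0)$ with a second pulse. These steps take bounded time and input, and they
do not decrease $\Lambda$. The periodic bound now gives
\begin{equation*}
 \Lambda(t)-\lambda B(t)\le c(\lambda)t+C\log(2+B(t)),
\end{equation*}
with $C$ independent of $t$. The same inequality at price $\lambda/2$ shows that
$B(t)=O(t)$ at the times when the left side is nonnegative. This proves (a).

\emph{Step 4: a prescribed rate.} Let $\bar P$ be the envelope. It is finite on
$[0,1)$, because $c(\lambda)\ge c_0(\lambda)\to1$ as $\lambda\to0$.
One can pass from one given cycle to another with bounded time and input, by
waiting until the state is near rest and giving a pulse.
Alternating between cycles and silence in blocks of linearly growing length
shows that $P\le\bar P$.

A supporting line of $\bar P$ at $r$ has slope $\mu\ge\bar P(r)/r\ge g\beta$.
If $\mu>g\beta$, then $\bar P(r)=\mu r-\mu c(1/\mu)$, and (a) gives
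$P(r)\ge\bar P(r)$. If $\mu=g\beta$, Theorem~\ref{cost} gives the same.
By Lemmas~\ref{rearrange} and \ref{cycle}, this lower bound also holds for the
mean cost of any positive periodic solution with forgetting rate $r$.

Finally take $G=\bar G+\varepsilon\cos\omega t$, with $\bar G$ chosen so that
$\av{x/u}=r$. By Eq.~\eqref{eq:closed}, for small $\varepsilon$ the mean cost is
at most $P_0(r)+\varepsilon^2(C-\kappa\omega^2/2)$, with $C$ independent of
$\omega$. Choosing $\omega$ large and then $\varepsilon$ small gives
$P(r)<P_0(r)$.
\end{proof}

\subsection{The optimal period}

Let $Y_L$ solve $\kappa\dot Y=e^{-t}-Y$ on $[0,L]$ with $Y(0)=Y(L)$, and put
\begin{equation*}
 \Psi(L)=\frac{Y_L(0)(1-e^{-L})}L\,\av{1/Y_L}^2,\qquad\Psi(0)=1 .
\end{equation*}
For $\kappa=1$ we have $Y_L=(t+L/(e^L-1))e^{-t}$, which gives Eq.~\eqref{eq:psi}.
Extend Eq.~\eqref{eq:phi} continuously by $\Phi(0)=3/2$.

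\begin{theorem}\label{period}
Let $L_\lambda$ be the period of any optimal pulse cycle. In each of the
following limits, $L_\lambda$ stays in a compact subset of $(0,\infty)$.
\begin{enumerate}
\item[(a)] For fixed $\beta>\eta>0$ and $\kappa>0$, every limit point of
$L_\lambda$ as $\lambda\to0$ minimizes $\Psi$. Moreover
$P(r)/P_0(r)\to\min\Psi<1$ as $r\to1$.
\item[(b)] For $\beta=2$ and $\eta=\kappa=1$, every limit point of $L_\lambda$
as $\lambda\uparrow\lambda_0$ minimizes $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\delta=\lambda^{1/3}$. The rate of return is $1-\delta Z$, where
\begin{equation*}
 Z=\beta\av{1/(\delta u)}+\delta^2B/L .
\end{equation*}
As $\delta\to0$, the free vector field for $(\delta S,\delta G)$ converges
smoothly, on compact subsets of the open quadrant, to that of $\dot S=-S$,
$\kappa\dot G=S-G$. The limiting arcs on which $G$ has equal end values are
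$(Ae^{-t},AY_L)$ with $A>0$. The minimum of their limiting $Z$ over $A$ is
$3(\beta^2\Psi(L)/4)^{1/3}$.
The limiting map $G(0)\mapsto G(L)$ has slope $e^{-L/\kappa}\ne1$, so by the
implicit function theorem each such arc is a limit of periodic solutions with
one pulse. Hence optimal cycles satisfy
\begin{equation}
 \limsup Z\le3\bigl(\beta^2\inf\Psi/4\bigr)^{1/3}. \label{eq:Z}
\end{equation}

Next we show compactness. Since $\kappa\dot u\ge-u$, we have
$u(t)\le(\eta+a)e^{(L-t)/\kappa}$. The bound on the first term of $Z$ then gives
$\delta(\eta+a)\ge1/(C(1+L))$, and the bound on the second gives
$\delta(S_+-S_-)\le CL(1+L)$.
By Eq.~\eqref{eq:arc}, $B/L\ge(\eta+a)(a-\beta)$, so $\delta a\le C$.
Lemma~\ref{relax}(a) now yields
\begin{equation*}
 \delta u\le C(1+L)^2e^{-\gamma L/2}+C\delta\qquad\text{on }[L/2,L].
\end{equation*}
If $L\to\infty$ along a sequence, then $Z\to\infty$, contrary to
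Eq.~\eqref{eq:Z}. So $L$ is bounded, and subsequences of the scaled cycles
converge to positive limiting arcs with some $L\ge0$.
Along them $\liminf Z\ge3(\beta^2\Psi(L)/4)^{1/3}$. This includes $L=0$, where
$\delta G$ tends to a constant $A$ and $Z\to\beta/A+A^2$ by Eq.~\eqref{eq:arc}.
With Eq.~\eqref{eq:Z}, this shows that $L$ minimizes $\Psi$.

The limiting form of Eq.~\eqref{eq:closed} gives
$\Psi=(\av{Y_L^2}-\kappa\av{\dot Y_L^2})\av{1/Y_L}^2$.
For small $L$ we have $\kappa\dot Y_L=L/2-t+O(L^2)$, so
$\Psi(L)=1-L^2/(12\kappa)+O(L^3)$. Thus $\min\Psi<1$ and $L=0$ is excluded.

We have also shown that $1-c(\lambda)\sim3(\lambda\beta^2\min\Psi/4)^{1/3}$.
By Step 4 above, $P(r)=\sup_{0<\lambda\le\lambda_0}(r-c(\lambda))/\lambda$, where
we set $c(\lambda_0)=0$. Therefore $P(r)\sim\beta^2(1-r)^{-2}\min\Psi$, while
$P_0(r)\sim\beta^2(1-r)^{-2}$.

(b) Here $g=1$. Write $1/\lambda=2(1+\varepsilon)$ with $\varepsilon\downarrow0$.
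The compact set of starting points in Step 2 can be chosen uniformly for
$\lambda\ge1/4$. Rest is a focus, with eigenvalues $(-1\pm i)/2$.
Free orbits from that set enter, in bounded time, a neighborhood of rest where
they rotate at a speed bounded below. Since $v$ changes sign only once on the
free arc of a cycle, $L$ is bounded.

Positive return means $B-2\Lambda<2\varepsilon\Lambda$.
A subsequential limit with $a<b$ would contradict Lemma~\ref{cycle}, and one with
$a=b>1$ would contradict Eq.~\eqref{eq:excess}. So $A=b-1\to0$.
Along a subsequence, $x/A$ converges to a solution of
\begin{equation*}
 \ddot\xi+\dot\xi+\xi/2=0,\qquad\xi(0)=\xi(L),\qquad\max\xi=1 .
\end{equation*}
By Eq.~\eqref{eq:excess}, the rate of return divided by $\lambda$ is
\begin{equation}
 \varepsilon A\bigl(\av\xi+o(1)\bigr)
 -A^2\bigl(\av{\xi^2}+\tfrac12\xi(0)\av\xi+o(1)\bigr). \label{eq:weak}
\end{equation}
For $L>0$ put $m=\dot\xi(0)-\dot\xi(L)>0$ and
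$\bar v=(\dot\xi(0)+\dot\xi(L))/2$.
Integrating the equation against $1$, $\dot\xi$ and $\xi$ gives $\av\xi=2m/L$ and
$\av{\xi^2}=2m(\xi(0)+\bar v)/L$.
Summing the impulse response $2e^{-t/2}\sin(t/2)$ over past pulses gives, with
$\theta=L/2$,
\begin{equation*}
 \xi(0)=\frac{m\sin\theta}{\cosh\theta-\cos\theta},\qquad
 \bar v=\frac{m(\sinh\theta-\sin\theta)}{2(\cosh\theta-\cos\theta)} .
\end{equation*}
Hence $\av{\xi^2}+\frac12\xi(0)\av\xi=\Phi(L)\av\xi^2$. This also holds for
$L=0$, where $\xi=1$.

Since $\Phi>0$, expression \eqref{eq:weak} is at most
$(1+o(1))\varepsilon^2/(4\Phi(L))$.
Conversely, for every fixed $L>0$, small pulses of period $L$ produce a periodic
solution near rest, by the implicit function theorem. Equation~\eqref{eq:excess}
and the same expansion apply to it, and the best pulse mass attains this value
asymptotically. So every limit point minimizes $\Phi$.
It is positive because $\Phi(4)<\Phi(0)$.
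\end{proof}

\end{document}
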